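# CONCENTRATION OF RANDOMLY SAMPLED NON-LOCAL MEANS: A CORRECTED BOUND, WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-local means can be accelerated by sampling columns of its weight matrix without replacement. Chan, Zickler and Lu stated, without proof, a Gaussian tail bound for the resulting error. We show that this bound is false as stated, and that no change of its numerical constants repairs it. We then prove a corrected bound for all positive weights and all images with values in $[0,1]$. It keeps their variance and finite-population factor, and adds a prefactor of 2 and a Bernstein-type term. The proof exchanges one sampled column for one unsampled column, and quotes no concentration theorem. The same lemma recovers the original inequality, unchanged, in a restricted range: for an $n$-pixel image with bounded normalized weights and nondegenerate variance and sampling ratio, it holds for errors of order between $n^{-1/2}$ and $n^{-1/3}$. The exponent $1/3$ cannot be improved in general.

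**Index Terms**— Non-local means, sampling without replacement, ratio estimator, Bernstein inequality

## 1. INTRODUCTION

The non-local means (NLM) filter [1] denoises an image $\boldsymbol g\in[0,1]^n$ by averaging pixels whose surroundings look alike. Similarity is recorded in a matrix $\boldsymbol W$ with positive entries, usually

$$w_{ij}=e^{-\|\boldsymbol p_i-\boldsymbol p_j\|^2/h^2},\tag{1}$$

where $\boldsymbol p_i$ is the patch around pixel $i$ and $h>0$.

To avoid computing all $n^2$ weights, Chan, Zickler and Lu [2] use $k$ random columns. Their main result [2, Theorem 1] compares the output $\boldsymbol f^{(k)}$ with the output $\boldsymbol f^*$ obtained from all columns. It asserts that, for every pixel $i$ and every $0<\varepsilon<1$,

$$\Pr\big[|f_i^{(k)}-f_i^*|\ge\varepsilon\big]\le e^{-\Gamma},\qquad \Gamma\overset{\rm def}{=}n\varepsilon^2\,\frac{\mu_{Bi}^2}{2\sigma_i^2}\,\frac{\xi_k}{1-\xi_k}.\tag{2}$$

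Here $\xi_k=(k-1)/n$, and $\mu_{Bi}$ and $\sigma_i^2$ are recalled in Section 2.

**Inequality (2) is false in this generality, so it cannot be proved at its stated strength.** In this paper, we give a short proof of a corrected inequality, identify a range in which (2) itself holds, and show by examples why changes are needed.

### 1.1. Related Work

The proof of (2), described as an adaptation of Serfling's martingale method [3], was deferred in [2]. The follow-up paper [4] proves a different bound, for indices selected *independently*, by applying Bernstein's inequality. We borrow from [4] the step that turns a deviation of the ratio into a deviation of a single sum.

For a sample of fixed size, the difficulty is to retain both the variance and the factor $1-\xi_k$. Hoeffding's comparison with independent draws [5] loses the factor, while Serfling's inequality [3] replaces the variance by the range. Bardenet and Maillard [6] retain both. They combine martingales with a second concentration argument for the conditional variances, which leaves an extra failure probability. Their result also controls a maximum over sample sizes, which ours does not.

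The closest method is that of Goldstein and Işlak [7], who derive Bernstein bounds with the exact variance from zero-bias couplings. Goldstein and Reinert [8] constructed such a coupling for simple random sampling. Our Lemma 1 is a direct form of this argument. The form of the differential inequality and its integration come from [7], conditioning on a pair of indices comes from [8], and the symmetrization is the exchangeable-pair idea used by Chatterjee [9]. The simplification is that no zero-bias variable has to be constructed: one identity and one exchange suffice.

To recover (2) itself we use Cramér's exponential tilting. Finer results of this kind for sample sums appear in [10, 11].

### 1.2. Outline and Main Contributions

Section 2 fixes the notation. The rest of the paper has two parts.

1. *Concentration analysis*: Section 3 proves the corrected bound (Theorem 1) for all positive weights and all error levels. The proof is self-contained, and needs neither martingales nor control of conditional variances.

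2. *The status of (2)*: Section 4 gives counterexamples with the weights (1). It then proves (2) for moderate deviations (Theorem 2), and shows that the exponent limiting this range is optimal.

## 2. THE SAMPLING ALGORITHM

Let $\widetilde{\boldsymbol W}$ be $\boldsymbol W$ with each column scaled to sum to one. The algorithm of [2] draws a uniformly random $k$-element subset $S$ of $\{1,\dots,n\}$ and returns

$$f_i^{(k)}=\sum_{j\in S}\widetilde W_{ij}\,g_j\Big/\sum_{j\in S}\widetilde W_{ij}.$$

There is no error when $k=n$, so we assume $1\le k<n$ throughout.

Fix a pixel $i$ and abbreviate $f=f_i^*$. Expanding the definitions in [2] gives

$$\mu_{Bi}=\frac1n\sum_j\widetilde W_{ij},\qquad \sigma_i^2=\frac1n\sum_j\widetilde W_{ij}^2\,(g_j-f)^2 .$$

Write $\langle x\rangle=\frac1n\sum_jx_j$, with products taken entrywise. The normalized weights $a_j=\widetilde W_{ij}/\mu_{Bi}$ satisfy

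$$\langle a\rangle=1,\qquad\langle ag\rangle=f,\qquad v\overset{\rm def}{=}\langle a^2(g-f)^2\rangle=\sigma_i^2/\mu_{Bi}^2 .$$

Our upper bounds use no relation between the weights and the image. Replacing $g$ by $1-g$, with the weights held fixed, reverses the sign of the error and preserves $v$. It is therefore enough to study upper tails.

## 3. CONCENTRATION ANALYSIS

The bound involves the largest normalized weight and the finite-population factor,

$$M=\max_j a_j,\qquad \rho=\frac{n-k}{n-1}\le1-\xi_k .$$

**Theorem 1.** *Let $\boldsymbol W$ have positive entries and let $\boldsymbol g\in[0,1]^n$. For every pixel $i$ and every $\varepsilon>0$,*

$$\Pr\big[|f_i^{(k)}-f_i^*|\ge\varepsilon\big]\le2\exp\left\{-\frac{k\varepsilon^2}{2\rho v+\frac{10}{3}M\varepsilon}\right\}.\tag{3}$$

**Remark 1.** For $v>0$, put

$$z=\varepsilon\sqrt{\frac{k}{\rho v}},\qquad \eta=\frac{M\varepsilon}{\rho v}.\tag{4}$$

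Then $z^2/2\ge\Gamma$, so the right side of (3) is at most $2\exp\{-\Gamma/(1+\frac53\eta)\}$. For small $\eta$ we retain the exponent of (2), with its constant, to first order. For large $\eta$ the correction is substantial, and Proposition 1 shows that it cannot be omitted.

The proof rests on one lemma about sums.

**Lemma 1.** *Let $x_1,\dots,x_n$ lie in an interval of length $R>0$, and put*

$$s^2=\langle x^2\rangle-\langle x\rangle^2,\qquad V=k\rho s^2,\qquad Z=\sum_{j\in S}(x_j-\langle x\rangle),\qquad m(\lambda)=\mathbb E\,e^{\lambda Z}.$$

*Then, for $\lambda\ge0$ and $t>0$,*

$$\lambda Ve^{-\lambda R}\le\frac{m'(\lambda)}{m(\lambda)}\le\lambda Ve^{\lambda R},\tag{5}$$

$$\Pr[Z\ge t]\le\exp\left\{-\frac{t^2}{2V+\frac43Rt}\right\}.\tag{6}$$

*Proof.* For $j\ne l$, let $A_{jl}$ be the event that $j\in S$ and $l\notin S$. It has probability $k\rho/n$. Put $m_{jl}=\mathbb E[e^{\lambda Z}\mid A_{jl}]$.

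At most one exchange moves any sample into $A_{jl}$. If $S$ contains $l$ but not $j$, replace $l$ by $j$. If it contains both, replace $l$ by a uniformly random nonmember. If it contains neither, replace a uniformly random member by $j$. This rule treats all other indices alike, so the resulting sample is uniform on $A_{jl}$. It changes $Z$ by at most $R$, and hence

$$e^{-\lambda R}m\le m_{jl}\le e^{\lambda R}m.\tag{7}$$

Differences between two members of $S$ cancel in pairs, so

$$nZ=\sum_{j\in S}\sum_{l\notin S}(x_j-x_l).\tag{8}$$

Multiplying by $e^{\lambda Z}/n$ and taking expectations gives

$$m'=\frac{k\rho}{n^2}\sum_{(j,l):\,x_j>x_l}(x_j-x_l)(m_{jl}-m_{lj}).\tag{9}$$

Interchanging $j$ and $l$ shows that $m_{jl}=e^{\lambda(x_j-x_l)}m_{lj}$. Since $1-e^{-u}\le u\le e^u-1$,

$$\lambda(x_j-x_l)\,m_{lj}\le m_{jl}-m_{lj}\le\lambda(x_j-x_l)\,m_{jl}.$$

Insert this in (9), apply (7), and use $\sum_{x_j>x_l}(x_j-x_l)^2=n^2s^2$. The result is (5).

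For (6) we may assume $V>0$, since otherwise $Z=0$. Let $b=2R/3$. For $0\le\lambda<1/b$, integrating (5) gives

$$\log m(\lambda)\le\frac{V\lambda^2}{2}\sum_{r\ge0}\frac{2(\lambda R)^r}{(r+2)\,r!}\le\frac{V\lambda^2}{2(1-b\lambda)},$$

because the series starts at 1 and each term is at most $b\lambda$ times the previous one. Markov's inequality $\Pr[Z\ge t]\le e^{-\lambda t}m(\lambda)$, with $\lambda=t/(V+bt)$, gives (6). ∎

*Proof of Theorem 1.* The upper-tail event is empty unless $\tau\overset{\rm def}{=}f+\varepsilon\le1$, so assume this. Apply Lemma 1 to $x_j=a_j(g_j-\tau)$. These numbers lie in $[-M\tau,M(1-\tau)]$, so we can take $R=M$. Their mean is $-\varepsilon$, and thus

$$f_i^{(k)}\ge f+\varepsilon\iff\sum_{j\in S}x_j\ge0\iff Z\ge k\varepsilon.\tag{10}$$

Their variance is

$$s^2=v+\varepsilon\,\langle a^2(\tau+f-2g)\rangle-\varepsilon^2.\tag{11}$$

Now $\tau+f-2g_j\le(1+f)(1-g_j)$ and $\langle a^2(1-g)\rangle\le M(1-f)$, so $s^2\le v+M\varepsilon$. By (6),

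$$\Pr\big[f_i^{(k)}\ge f+\varepsilon\big]\le\exp\left\{-\frac{k\varepsilon^2}{2\rho s^2+\frac43M\varepsilon}\right\},\tag{12}$$

and the denominator is at most $2\rho v+\frac{10}3M\varepsilon$. Adding the lower tail proves (3). ∎

When $M$ is bounded, the practical conclusion of [2] survives: a large value of $n\varepsilon^2\xi_k/(1-\xi_k)$ makes an error of size $\varepsilon$ exponentially unlikely.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\Pr\big[|f_i^{(k)}-f_i^*|\ge\varepsilon\big]\le2\exp\left\{-\frac{n\varepsilon^2}{2M^2}\,\frac{\xi_k}{1-\xi_k}\right\}.$$

*Proof.* By (8), $Z\le k\rho M$, so the event (10) is empty unless $\varepsilon\le\rho M$. Numbers in an interval of length $M$ have $s^2\le M^2/4$. The denominator in (12) is then at most $2\rho M^2$. Finally, $k/\rho\ge n\xi_k/(1-\xi_k)$. ∎

This corollary also follows, with a better constant, from (10) and Serfling's inequality [3].

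## 4. DISCUSSIONS

### 4.1. Why a Correction Is Needed

We first show that some prefactor larger than one is necessary.

**Example 1.** Take $\boldsymbol g=(0,0,1,1)$, one-pixel patches, $h^2=1/\log2$ and $k=3$. At pixel 1 we have $a=(\frac43,\frac43,\frac23,\frac23)$, $f=\frac13$ and $v=\frac{16}{81}$. Every sample returns either $\frac15$ or $\frac12$. For $\varepsilon=\frac2{15}$, the left side of (2) equals 1, while the right side is $e^{-0.18}<0.84$.

The exponent of (2) also fails, even for large images with the error level and sampling fraction held fixed.

**Proposition 1.** *Fix the patch size, the norm and $h$ in (1), and let $C,c>0$. There are $\varepsilon\in(0,1)$ and an integer $r$ such that, for all large $k$, some image with $n=rk$ pixels satisfies*

$$\Pr\big[|f_i^{(k)}-f_i^*|\ge\varepsilon\big]>Ce^{-c\Gamma}\qquad\text{at every pixel } i.$$

*Proof.* Choose $\delta\in(0,1]$ so small that every image with values in $\{0,\delta\}$ has all its weights in $[1/\sqrt2,1]$. The column sums then lie in $[n/\sqrt2,n]$. Any two entries of $\widetilde{\boldsymbol W}$ differ by a factor of at most 2, so $M\le2$.

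Let $r\ge8$ and $\varepsilon=3\delta/4$. Give exactly $k$ pixels the value $\delta$, and the others the value 0. Then

$$f\le\frac{2\delta}r\le\frac\delta4,\qquad 0<v\le2\langle a(g-f)^2\rangle\le2\langle ag^2\rangle\le\frac{4\delta^2}r .$$

It follows that $\Gamma\ge(k-1)\varepsilon^2/(2v)\ge9r(k-1)/128$.

If $S$ is the set of bright pixels, the error is $\delta-f\ge\varepsilon$. This happens with probability $\binom{rk}{k}^{-1}\ge(er)^{-k}$. Choose $r$ with $9cr/128>\log(er)$ and let $k\to\infty$. ∎

For $r=200$, which is the 0.5% sampling fraction featured in [2], these estimates contradict (2) for every $k\ge2$. The introduction of [2] mentions unspecified mild conditions on $\boldsymbol W$. Our proof applies to every matrix with entries in $[1/\sqrt2,1]$, including the all-ones matrix, so irregular weights are not the cause of the failure.

### 4.2. Where the Original Bound Holds

Theorem 1 used only the upper bound in (5). Using the lower bound as well, we obtain (2) with no prefactor and no loss in the exponent, for a restricted range of errors.

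**Theorem 2.** *For every $z_0>0$ there is $c_0>0$, depending only on $z_0$, with the following property. In the setting of Theorem 1, inequality (2) holds whenever $v>0$ and*

$$z_0\Big(\frac{\rho v}{k}\Big)^{1/2}\le\varepsilon\le\Big(\frac{c_0\,\rho^2v^2}{kM}\Big)^{1/3}.\tag{13}$$

The proof uses Curtiss's continuity theorem [12]: if moment generating functions converge to $e^{\theta^2/2}$ for all $\theta$ in a neighborhood of zero, then the distributions converge to the standard normal. It does not give a numerical value for $c_0$.

*Proof.* In the notation (4), condition (13) reads $z\ge z_0$ and $\eta z^2\le c_0$. Since $z^2/2\ge\Gamma$, it suffices to bound the upper tail by $\frac12e^{-z^2/2}$.

Suppose that no $c_0$ achieves this. Then there is a sequence of instances with $z\ge z_0$ and $\eta z^2\to0$ whose upper tails exceed $\frac12e^{-z^2/2}$. Along this sequence, $\eta\to0$ and $\tau\le1$.

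Take $Z$ as in (10) and put $U=Z/\sqrt{k\rho v}$, so that the upper-tail event is $\{U\ge z\}$. By (11), $|s^2-v|\le3M\varepsilon\le3\eta v$, and hence $V=k\rho v\,(1+O(\eta))$. Integrating (5) gives

$$\tfrac12V\lambda^2e^{-\lambda M}\le\log m(\lambda)\le\tfrac12V\lambda^2e^{\lambda M}.$$

Set $\lambda=u/\sqrt{k\rho v}$ with $0\le u\le2z$. Then $\lambda M\le2\eta$, so uniformly in such $u$,

$$\log\mathbb E\,e^{uU}=\tfrac12u^2+O(\eta z^2)=\tfrac12u^2+o(1).\tag{14}$$

Define a tilted law by $\widehat{\mathbb E}[X]=\mathbb E[Xe^{zU}]/\mathbb E[e^{zU}]$, and let $Y=U-z$. For $|\theta|\le z_0$, (14) gives

$$\log\widehat{\mathbb E}\,e^{\theta Y}=\tfrac12(z+\theta)^2-\tfrac12z^2-\theta z+o(1)=\tfrac12\theta^2+o(1).$$

Under the tilted laws, $Y$ therefore converges in distribution to a standard normal variable $G$. Using (14) again,

$$e^{z^2/2}\Pr[U\ge z]=(1+o(1))\,\widehat{\mathbb E}\big[e^{-zY}\mathbf 1_{Y\ge0}\big]\le(1+o(1))\,\widehat{\mathbb E}\big[e^{-z_0Y}\mathbf 1_{Y\ge0}\big].$$

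The last integrand is bounded, and is continuous except at zero. The right side thus tends to $\mathbb E[e^{-z_0G}\mathbf 1_{G\ge0}]<\frac12$, a contradiction. ∎

Suppose that $M$ is bounded, $v$ is bounded away from 0, and $k/n$ is bounded away from 0 and 1. Then (13) runs from order $n^{-1/2}$ to order $n^{-1/3}$. Letting $\varepsilon\to0$ in Example 1 shows that some lower limit is needed. The next example shows that the exponent in the upper limit is optimal.

**Example 2.** Let $\boldsymbol W$ be the all-ones matrix and $n=4k$. Let $k$ pixels equal 1 and the others equal 0. Then $M=1$, $f=\frac14$, $v=\frac3{16}$ and $\Gamma=\frac{32}9k\varepsilon^2+O(1)$.

Let $\varepsilon\to0$ with $k(\frac14+\varepsilon)$ an integer, and write $H(p)=-p\log p-(1-p)\log(1-p)$. Stirling's formula for the hypergeometric probability, followed by Taylor expansion, gives

$$\begin{aligned}\log\Pr\big[f_i^{(k)}=\tfrac14+\varepsilon\big]&=k\Big[H\big(\tfrac14+\varepsilon\big)+3H\big(\tfrac14-\tfrac\varepsilon3\big)-4H\big(\tfrac14\big)\Big]+O(\log k)\\&=-\tfrac{32}9k\varepsilon^2+\tfrac{512}{243}k\varepsilon^3+O(k\varepsilon^4+\log k).\end{aligned}$$

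Hence (2) eventually fails if $k\varepsilon^3/\log k\to\infty$. In particular, it fails for errors of order $n^{-\gamma}$ whenever $0<\gamma<\frac13$.

## 5. CONCLUSION

The Gaussian bound stated in [2] does not hold for all images and error levels. For positive weights and pixel values in $[0,1]$, a one-exchange argument gives a Bernstein-type replacement with the same variance and the exact finite-population factor. The same lemma gives the original inequality in the range (13). When the normalized weights are bounded and the sampling ratio is fixed, an error of any fixed size remains exponentially unlikely in the number of pixels.
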